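# The Blind Handshake: Which Step Sizes Make Overpricing Certain?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maker–taker game of Foscari et al. (2025), both players gain from a rising price, and gradient ascent on a rescaled reward can lead them to persistent overpricing. The reward they are actually paid is proportional to the price, so a falling price also weakens their learning signal. We ask whether overpricing survives when the players follow noisy gradients of this reward. We consider markets in which random play underprices the asset and the best profile makes its price grow.

With polynomially decaying step sizes, almost surely either the players reach maximal overpricing strength or the price collapses. Among the schedules $\eta_t=\eta t^{-a}$ with $a>0$, overpricing is certain if and only if $a=1/2$. For regularly varying schedules, it is certain when $\sum\eta_t^2=\infty$ and $\limsup t\eta_t^2/\log\log t<c_\star$. The constant $c_\star$ is given by an eigenvalue problem and is sharp. Finally, for every schedule that tends to zero, the expected number of underpriced rounds is infinite.

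## 1 Introduction

Traders learn from profits and losses, and they learn little when little is at stake. A fund holding a stock worth a hundred dollars will notice a one percent improvement in its return. If the stock falls to a few cents, the same improvement is lost among the other fluctuations in the fund's accounts. An algorithm whose trades move the price therefore controls the strength of its own feedback.

Foscari, Guidotti, Cesa-Bianchi, Chavdarova and Ferrara (2025) introduced a game in which a market maker and a market taker share an incentive to inflate the price. Each player's expected gain is a common function of the strategies, multiplied by the market value of that player's inventory. The multiplier does not affect best responses, and their gradient dynamics omit it. Under a progress condition, they prove that learning enters the overpricing region after a time with an exponential tail.

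We ask what happens when the multiplier is kept, so that each player follows the gradient of its own wealth. The incentives are the same, but the outcome now depends on the step-size schedule, and overpricing is certain only in a narrow window of schedules.

**Contributions.** We prove three main results.

- With polynomially decaying steps, there are only two long-run outcomes: maximal overpricing, which we call the *handshake*, and a collapse of the price. The handshake is certain exactly when learners fed pure noise would almost surely avoid collapse (Section 3).
- We locate both edges of the window. The lower edge is $\sum\eta_t^2=\infty$. The upper edge is $\eta_t^2\approx c_\star\log\log t/t$, and we identify $c_\star$ (Section 4).
- Even inside the window, the handshake is slow. For every vanishing schedule, the asset is underpriced at time $t$ with probability at least $t^{-\vartheta-o(1)}$, where $\vartheta<1$ does not depend on the schedule (Section 5).

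**Modeling remarks.** The market is that of Foscari et al., with a positive inventory floor as in their farsighted analysis. Our learning rule differs from theirs, so our results do not contradict their theorems. Besides restoring the multiplier, we let the steps vary and project onto a box inside the feasible region. Each player then clips only its own parameters.

The gradient noise is additive and Gaussian, with a fixed scale. It can represent injected exploration, or measurement error unrelated to this asset. Proposition 5.2 treats noise that is absent or shrinks with the price.

**Technical challenges.** The drift of the parameters is multiplied by a factor that can grow or decay exponentially, so a uniform progress bound is unavailable. We remove this feedback by a change of measure on the collapse event. We must then exclude paths on which the price hovers at a level where drift and noise balance. The upper edge of the window requires the exact large-deviation rate of a random walk that slows down over time. For the waiting time, we use a correlation inequality in place of Wald's identity, which avoids any regularity assumption on the schedule.

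**Related work.** The closest precedent for our question is Lamberton, Pagès and Tarrès (2004), who ask which step sizes make the two-armed bandit algorithm infallible. Their trap is a point where the noise vanishes. Here the noise is nondegenerate everywhere and the signal vanishes. The special role of the rate $\eta_t^2\asymp1/t$ is familiar from freezing Markov chains (Dietz and Sethuraman, 2007; Bouguet and Cloez, 2018). Appendix A gives further comparisons and credits the tools we borrow.

## 2 Model

### 2.1 Two-player game

We recall the parameterized game of Foscari et al. Fix $\varphi\in(0,1)$, a cash floor $c_0\ge0$, an inventory floor $i_0>0$ and an initial price $P_1>0$. The maker $\mathbb M$ and the taker $\mathbb T$ hold cash $C^p_t$ and inventory $I^p_t$, initially above the floors. A profile is a point
$$\pi=(v_\alpha,k_\alpha,v_\beta,k_\beta)\in\mathcal X=[0,V_\alpha]\times[0,K_\alpha]\times[0,V_\beta]\times[0,K_\beta].$$
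The maker controls the $v$'s and the taker controls the $k$'s. Write $x=v_\alpha k_\alpha$ and $y=v_\beta k_\beta$.

In round $t$, a side $\omega_t\in\{\alpha,\beta\}$ is drawn independently, and it equals $\alpha$ with probability $\varphi$.

- On side $\alpha$, the taker buys $k_\alpha^2\min\{I^{\mathbb M}_t-i_0,(C^{\mathbb T}_t-c_0)/P_t\}$ units at price $(1+x)P_t$.
- On side $\beta$, the taker sells $k_\beta^2\min\{I^{\mathbb T}_t-i_0,(C^{\mathbb M}_t-c_0)/P_t\}$ units at price $(1-y)P_t$.

The four caps are positive and satisfy $K_\alpha^2(1+V_\alpha K_\alpha)<1$, $K_\beta<1$ and $V_\beta K_\beta<1$. No trade then reaches a floor. In particular $i_0<I^p_t<I$, where $I$ is the total inventory.

Let $\ell_t(\pi)$ equal $\log(1+x)$ if $\omega_t=\alpha$ and $\log(1-y)$ otherwise. The market price, the fundamental price and the mispricing are
$$P_{t+1}=P_te^{\ell_t(\pi_t)}\varepsilon_{t+1},\qquad F_{t+1}=F_t\varepsilon_{t+1},\qquad M_t=\log(P_t/F_t),$$
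with $F_1=P_1$. *Persistent overpricing* is the event $M_t\to+\infty$, and *persistent underpricing* is the event $M_t\to-\infty$.

**Assumption 1.** The shocks $\varepsilon_t$ are i.i.d., positive, nonconstant and independent of the sides. They have mean one, and $\mathbb E[\varepsilon_t^{-d}]<\infty$ for some $d>0$.

Put $\mu^\varepsilon=\mathbb E\log\varepsilon_t<0$. The drifts of $M_t$ and $\log P_t$ under $\pi$ are
$$\mu(\pi)=\varphi\log(1+x)+(1-\varphi)\log(1-y),\qquad g(\pi)=\mu(\pi)+\mu^\varepsilon.$$
Let $\mu^\star$, $\mu_{\min}$ and $\bar\mu$ be the maximum, the minimum and the uniform average of $\mu$ on $\mathcal X$. Define $g^\star$ and $\bar g$ likewise, and let $\|g\|=\max|g|$.

**Assumption 2.** $\bar\mu<0<g^\star$.

Both assumptions are in force throughout. The inequality $\bar\mu<0$ holds whenever the two sides have equal caps and $\varphi\le1/2$, because $(1+x)(1-x)<1$ for $x>0$. For example, Assumption 2 holds when $\varphi$ and all caps equal $1/2$ and the shocks are lognormal with log-volatility $0.3$.

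### 2.2 Learning from wealth

The wealth of player $p$ is $C^p_t+P_tI^p_t$. Given the side, its expected increase is $xP_tI_t^p$ or $-yP_tI^p_t$. Each player takes a noisy gradient step on this quantity.

**Algorithm 1 (Wealth-gradient ascent).** Fix $\pi_1\in\mathcal X$, a noise level $\sigma>0$ and deterministic steps $\eta_t>0$. In round $t$, let
$$h_t=\begin{cases}+P_t\,(I^{\mathbb M}_tk_\alpha,\ I^{\mathbb T}_tv_\alpha)&\text{if }\omega_t=\alpha,\\-P_t\,(I^{\mathbb M}_tk_\beta,\ I^{\mathbb T}_tv_\beta)&\text{if }\omega_t=\beta,\end{cases}\qquad\quad\zeta_t=h_t+\xi_t,$$
where the $\xi_t$ are i.i.d. $N(0,\sigma^2\mathrm{Id}_2)$ and independent of the sides and shocks. To obtain $\pi_{t+1}$, add $\eta_t\zeta_t$ to $(v_{\omega_t},k_{\omega_t})$ and clip each coordinate to its interval.

There is a constant $L$ such that
$$|h_t|\le LP_t.\tag{1}$$
Let $\mathbb P$ be the law of the sequence $(\omega_t,\zeta_t,\varepsilon_{t+1})_{t\ge1}$, and let $\mathcal F_t$ be generated by its first $t-1$ terms.

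**Definition 1 (Blind market).** The blind market $\hat{\mathbb P}$ is the law obtained by running Algorithm 1 with $\zeta_t=\xi_t$.

Under either law, the strong laws for bounded martingale differences and for $\log\varepsilon_t$ give, almost surely,
$$M_{t+1}=\sum_{s\le t}\mu(\pi_s)+o(t),\qquad\log P_{t+1}=\sum_{s\le t}g(\pi_s)+o(t).\tag{2}$$

**Definition 2 (Handshake and collapse).** The handshake is the event $\mathcal H=\{\mu(\pi_t)\to\mu^\star\}$. Collapse is the event $\mathcal C=\{\sum_tP_t^2<\infty\}$.

By (2), on $\mathcal H$ we have $M_t/t\to\mu^\star>0$ and the price grows exponentially. The two events are therefore almost surely disjoint.

## 3 Long-run outcomes and reduction to the blind market

When the price collapses, the gradients carry only a finite amount of information in total. The learners then behave as blind learners could have behaved.

**Lemma 3.1 (Blindness).** *For every schedule, $\mathbb P$ and $\hat{\mathbb P}$ have the same null subsets of $\mathcal C$. If $\hat{\mathbb P}(\mathcal C)=1$, their total variation distance tends to zero as $P_1\to0$.*

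Next we show that a price that does not collapse produces the handshake.

**Theorem 3.2 (Dichotomy).** *Suppose that $t^{-a_1}\le\eta_t\le t^{-a_0}$ for all large $t$, where $0<a_0\le a_1$. Then $\mathbb P(\mathcal H)>0$ and $\mathbb P(\mathcal H\cup\mathcal C)=1$. Consequently,*
$$\mathbb P(\mathcal H)=1\iff\hat{\mathbb P}(\mathcal C)=0.$$

The right-hand side does not involve the rewards. The gradients make a sufficiently high price permanent, but whether such a price is certain to occur depends on the noise alone.

## 4 Step sizes and the learnability of overpricing

In the blind market, the profile is a clipped random walk. Its increments before clipping have covariance $\eta_t^2\Sigma$, where $\Sigma=\sigma^2\operatorname{diag}(\varphi,\varphi,1-\varphi,1-\varphi)$. For $r\in\mathbb R$, define
$$\Lambda(r)=\sup\Big\{\int_{\mathcal X}\big(rgf^2-\tfrac12\nabla f\cdot\Sigma\nabla f\big)\ :\ f\in H^1(\mathcal X),\ \int_{\mathcal X}f^2=1\Big\}.$$
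This is the top Neumann eigenvalue of $\frac12\nabla\cdot\Sigma\nabla+rg$.

The formula shows that $\Lambda$ is convex and $\|g\|$-Lipschitz, with $\Lambda(0)=0$. The eigenvalue is simple and isolated, so $\Lambda$ is analytic and $\Lambda'(0)=\bar g<0$ (Kato, 1966, Chapter VII). A test function supported where $g>0$ shows that $\Lambda(r)\to\infty$ as $r\to\infty$. Hence $\Lambda$ has a unique positive zero $\gamma$. It is negative on $(0,\gamma)$ and positive on $(\gamma,\infty)$.

**Definition 3 (Critical constant).**
$$c_\star=\Big(-\int_0^\gamma\frac{\Lambda(r)}{r}\,dr\Big)^{-1}\in(0,\infty).$$

A schedule is *regularly varying with index $-a$* if $\eta_{\lfloor ut\rfloor}/\eta_t\to u^{-a}$ for every $u>0$. This covers powers of $t$ multiplied by powers of iterated logarithms.

**Theorem 4.1 (The window).** *Let $(\eta_t)$ be regularly varying with index $-a<0$. For every initial condition, the following hold.*

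1. *If $\sum\eta_t^2=\infty$ and $\limsup\frac{t\eta_t^2}{\log\log t}<c_\star$, then $\mathbb P(\mathcal H)=1$.*
2. *If $\liminf\frac{t\eta_t^2}{\log\log t}>c_\star$, then $\mathbb P(\mathcal C)>0$, and $\mathbb P(\mathcal C)\to1$ as $P_1\to0$. Almost surely on $\mathcal C$, $\liminf M_t/t\le\bar\mu$. If also $a<1/2$, then $M_t/t\to\bar\mu$ almost surely on $\mathcal C$.*
3. *If $\sum\eta_t^2<\infty$, then with positive probability the price collapses and $\limsup M_t/t\le\bar\mu$. This part does not need regular variation.*

The two edges have different causes. If the steps are too small, the profile can freeze at a point where the price falls. If they are too large, the profile averages over the box, and the average drift is negative. Inside the window, the profile keeps returning to favorable regions and sometimes stays long enough to undo all earlier losses.

**Corollary 4.2.** *Let $\eta_t=\eta t^{-a}$ with $\eta,a>0$. Persistent overpricing has probability one if and only if $a=1/2$. For every other $a$, persistent overpricing and persistent underpricing both have positive probability. For $a<1/2$, the ratio $M_t/t$ converges almost surely, and its limit takes exactly the two values $\mu^\star$ and $\bar\mu$.*

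This follows at once from Theorems 3.2 and 4.1. The standard schedule of online learning (Zinkevich, 2003) thus makes overpricing certain, while no square-summable schedule does. For $\eta_t\sim\sqrt{c\log\log t/t}$, overpricing is certain when $c<c_\star$ and is not when $c>c_\star$.

Small constant steps also lie outside the window.

**Proposition 4.3 (Constant steps).** *There is $\bar\eta>0$ such that, if $\eta_t\equiv\eta\le\bar\eta$, persistent underpricing has positive probability. This probability tends to one as $P_1\to0$.*

## 5 Waiting times and connection to the noiseless case

Inside the window the market eventually overprices, but the wait has a heavy tail.

**Theorem 5.1 (No schedule is fast).** *Let $\vartheta=1-\bar\mu/\mu_{\min}\in(0,1)$. For every schedule with $\eta_t\to0$ and every initial condition,*
$$\mathbb P(M_t<0)\ge t^{-\vartheta-o(1)}.$$
*In particular, the number of rounds in which the asset is underpriced has infinite expectation.*

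Theorem 4.1(2)–(3), Proposition 4.3 and Theorem 5.1 use nothing about the gradient except (1). They hold for any objective whose gradient is determined by the history and the current side and is at most a constant times the price.

Removing the noise does not restore certainty. The next result covers exact wealth gradients with bounded steps, as well as gradient estimates whose error is proportional to the price.

**Proposition 5.2.** *Suppose that $\mu(\pi_1)<0$. There are $q,C>0$ such that, for all $\eta,P_1>0$, every nonanticipating learning rule in $\mathcal X$ whose conditional expected move in round $t$ is at most $\eta P_t$ in norm, that is,*
$$\mathbb E\big[\,|\pi_{t+1}-\pi_t|\ \big|\ \text{history before round }t\big]\le\eta P_t,$$
*generates persistent underpricing with probability at least $1-C(\eta P_1)^q$.*

## 6 Conclusion

Multiplying rewards by the price preserves every best response of the stage game, yet it changes what gradient learners do in the long run. Their shared interest in overpricing is certain to prevail only when exploration slows at nearly the rate $t^{-1/2}$, and even then the expected wait is infinite. Collapse to zero, like unbounded growth, is an idealization that indicates the direction of the feedback.

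We have not settled the boundary case $t\eta_t^2\sim c_\star\log\log t$, or schedules that oscillate across it. The exact waiting-time exponent inside the window and the extension to feasible sets other than boxes also remain open.

## A Related Work Discussion

Price distortion by learning agents is the subject of the literature on algorithmic collusion (Calvano et al., 2020). Recent market models treat competing makers (Onger and Foscari, 2026) and manipulation cycles under square-root impact (Zhou et al., 2026). We know of no earlier analysis of the feedback from the price level to the learning signal in the maker–taker game.

The idea that a learner's actions can cut off its own information goes back to Rothschild (1974). Che et al. (2026) give a recent example in which a saturating policy suppresses its gradient. In stochastic approximation, nondegenerate noise typically prevents convergence to unstable points (Pemantle, 1990), while noiseless traps can capture the iterates. For the bandit algorithm with steps $(C/(t+C))^a$ and $a\le1$, Lamberton et al. (2004) prove infallibility exactly when $a=1$ and $C$ does not exceed an explicit threshold. Sharp schedule constants also arise in simulated annealing (Hajek, 1988), where the requirement is that exploration decay slowly enough. In our setting it must also decay fast enough.

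Finite Markov chains with jump rate $p_t\to0$ satisfy a law of large numbers when $p_t$ decays slowly, and they have random limiting occupation measures when $p_t\sim c/t$ (Dietz and Sethuraman, 2007; Engländer and Volkov, 2018; Bouguet and Cloez, 2018). Here $\eta_t^2$ plays the role of $p_t$. The strong law of Bouguet and Cloez requires $\sum(t^2p_t)^{-1}<\infty$, which already fails at $p_t=\log t/t$. Our threshold lies at the finer scale $\log\log t/t$.

Lemma 3.1 is an instance of the absolute-continuity criterion of Kabanov et al. (1977). The inequality of Harris (1960) is a familiar tool for persistence probabilities, as in Dembo et al. (2013).

## B Technical appendix

### B.1 Proof of Lemma 3.1

Given $\mathcal F_s$ and $\omega_s$, the two laws differ only in the mean of the Gaussian vector $\zeta_s$. The density of $\mathbb P$ with respect to $\hat{\mathbb P}$ on $\mathcal F_t$ is therefore
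$$Z_t=\exp\Big(\sigma^{-2}\sum_{s<t}\big(\langle h_s,\zeta_s\rangle-\tfrac12|h_s|^2\big)\Big).\tag{3}$$

Under $\hat{\mathbb P}$, the sum $\sum\langle h_s,\zeta_s\rangle$ is a local martingale whose conditional variances are at most $\sigma^2L^2P_s^2$. It converges almost surely on $\mathcal C$, so $Z_\infty=\lim Z_t$ is positive there. The absolutely continuous part of $\mathbb P$ has density $Z_\infty$. Thus $\hat{\mathbb P}(A)>0$ implies $\mathbb P(A)>0$ for $A\subseteq\mathcal C$. The converse follows by applying the same argument to $1/Z_t$ under $\mathbb P$, with $\zeta_s=h_s+\xi_s$.

Under $\hat{\mathbb P}$, the sequence $P_t/P_1$ does not depend on $P_1$. If $\hat{\mathbb P}(\mathcal C)=1$, then $\sum P_t^2\to0$ almost surely as $P_1\to0$. A local martingale whose predictable quadratic variation tends to zero in probability tends to zero uniformly in probability. Hence $Z_\infty\to1$ in probability, and the total variation distance $\hat{\mathbb E}(1-Z_\infty)^+$ tends to zero. ∎

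### B.2 Proof of Theorem 3.2

We work under $\mathbb P$. Let $x^\star=V_\alpha K_\alpha$, and choose $y_0\in(0,1)$ so that $g_0=g^\star+(1-\varphi)\log(1-y_0)>0$. Let $\chi_t$ be the log-return that round $t$ would have with $(x,y)=(x^\star,y_0)$. These variables are i.i.d. with mean $g_0$.

For a constant $C$, let $G_t$ be the event that all of the following hold:

- **(a)** $\|\xi_t\|_\infty\le\log t$ and $|\log\varepsilon_{t+1}|\le C\log t$.
- **(b)** For some $s\in[t,t+C\log t]$, we have $(\omega_s,\omega_{s+1},\omega_{s+2})=(\alpha,\alpha,\beta)$ and both coordinates of $\xi_s$ are at least $1$.
- **(c)** $\sum_{s=t}^{t+m-1}\chi_s\ge g_0m/2-C\log t$ for all $m\ge0$.

If $C$ is large, then $\sum_t\mathbb P(G_t^c)<\infty$. For (a), use the Gaussian and exponential tails. For (b), consider disjoint triples of rounds. For (c), choose $q>0$ with $\mathbb Ee^{-q(\chi_t-g_0/2)}\le1$, so that the maximal inequality for nonnegative supermartingales bounds the failure probability by $t^{-qC}$. Thus $G_t$ holds for all large $t$ almost surely. Note also that $\bigcap_{t\ge T}G_t$ is independent of $\mathcal F_T$.

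We first prove two auxiliary results.

**Lemma B.1 (Lock-in).** *For all sufficiently large $T$, if $\log P_T\ge\log^3T$ and $G_t$ holds for all $t\ge T$, then $\mathcal H$ holds.*

*Proof.* Call a round $t\ge T$ *hot* if $P_t\ge t^{2a_1+1}$. In a hot round, both multipliers $\eta_tP_tI^p_t$ are at least $i_0t^{a_1+1}\ge1$. Using (a), we obtain three facts about hot rounds when $T$ is large.

- After a $\beta$-update, whichever of $v_\beta,k_\beta$ was smaller is at most $\eta_t\log t$. Hence $y_{t+1}\le\max(V_\beta,K_\beta)\,\eta_t\log t\le y_0$.
- After an $\alpha$-update with both noises at least $1$, we have $v_\alpha,k_\alpha\ge t^{-a_1}$.
- An $\alpha$-update starting from $v_\alpha,k_\alpha\ge t^{-a_1}$ adds at least $i_0t-1$ to each coordinate. It therefore ends at $(V_\alpha,K_\alpha)$.

Take $s$ from (b) at time $T$, and set $T'=s+3$. By (a) and the boundedness of $\ell_t$, we have $\log P_t\ge\log^3T-O(\log^2T)$ on $[T,T']$. All these rounds are hot, so $x_{T'}=x^\star$ and $y_{T'}\le y_0$. Both properties persist while the rounds remain hot.

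If rounds $T',\dots,T'+m-1$ are hot, then (c) gives
$$\log P_{T'+m}\ge\tfrac12\log^3T+\tfrac12g_0m\ge(2a_1+1)\log(T'+m).$$
The last step uses $\log(T'+m)\le\log T'+m/T'$. By induction, every later round is hot. By (b) there are infinitely many $\beta$-updates, so $y_t\to0$ while $x_t=x^\star$. ∎

**Lemma B.2 (No hovering).** *Almost surely, if $P_t\ge1/t$ infinitely often, then $\log P_t\ge\log^3t$ infinitely often.*

*Proof.* Set $n=\lceil\log^8t\rceil$ and $m=\lceil\log^{12}t\rceil$. The gradient never lowers an $\alpha$-coordinate and never raises a $\beta$-coordinate. By (a), within $[t-m,t+n]$ the variable $x$ can fall, and $y$ can rise, by at most $O(t^{-a_0}\log^{13}t)$. So almost surely, for all large $t$,
$$g(\pi_s)\le g(\pi_t)+\tfrac1m\quad(t-m\le s\le t),\qquad\ell_s(\pi_s)\ge\ell_s(\pi_t)-\tfrac1n\quad(t\le s\le t+n).\tag{4}$$

The martingale differences $\log(P_{s+1}/P_s)-g(\pi_s)$ have uniformly bounded conditional exponential moments. By Bernstein's inequality, their sum over $t-m\le s<t$ exceeds $\sqrt m\log t$ with probability at most $e^{-c\log^2t}$, for some $c>0$. Borel–Cantelli and (4) give, for all large $t$,
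$$\log P_t-\log P_{t-m}\le mg(\pi_t)+1+\sqrt m\log t.\tag{5}$$

Let $\mathcal B$ be the event that $P_t\ge1/t$ infinitely often while $\log P_t<\log^3t$ eventually. On $\mathcal B$, at large times with $P_t\ge1/t$, inequality (5) forces $g(\pi_t)\ge-O(\log^{-5}t)$. Hence the $\mathcal F_t$-measurable events
$$D_t=\{P_t\ge1/t,\ g(\pi_t)\ge-n^{-1/2}\}$$
occur infinitely often on $\mathcal B$.

Let $E_t$ be the event that rounds $t,\dots,t+n-1$ contain at least $\varphi n$ buys and that their log-shocks sum to at least $n\mu^\varepsilon+2\sqrt n$. It is independent of $\mathcal F_t$. By the central limit theorem, $\mathbb P(E_t)\ge p$ for some $p>0$ and all large $t$. For large $t\ge T$,
$$\mathbb P\Big(\bigcup_{s\ge T}(D_s\cap E_s)\ \Big|\ \mathcal F_t\Big)\ge p\,\mathbf 1_{D_t}.$$
By Lévy's zero–one law, $D_t\cap E_t$ occurs infinitely often almost surely on $\mathcal B$. At such times, for $t$ large, (4) gives
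$$\log P_{t+n}\ge-\log t-1+ng(\pi_t)+2\sqrt n\ge\sqrt n-\log t-1\ge\log^3(t+n).$$
This is impossible on $\mathcal B$, so $\mathbb P(\mathcal B)=0$. ∎

*Proof of the theorem.* Outside $\mathcal C$, we have $P_t\ge1/t$ infinitely often. Lemmas B.2 and B.1 then give $\mathcal H$ almost surely. The stated equivalence follows from Lemma 3.1.

It remains to show that $\mathbb P(\mathcal H)>0$. With positive probability, every round $t<T$ has $\omega_t=\alpha$, $\varepsilon_{t+1}\ge1$ and $\eta_t\xi_t\ge(V_\alpha,K_\alpha)$ coordinatewise. In that case $P_T\ge P_1(1+x^\star)^{T-2}$, which exceeds $e^{\log^3T}$ for large $T$. The independent event $\bigcap_{t\ge T}G_t$ also has positive probability for large $T$, and Lemma B.1 applies. ∎

### B.3 Proof of Theorem 4.1

We work under $\hat{\mathbb P}$, where $(\pi_t)$ is a Markov chain. The *mass* of a time interval is the sum of $\eta_t^2$ over it. Let $X$ be Brownian motion with covariance $\Sigma$, reflected at the faces of $\mathcal X$. We use the invariance principle in the following form.

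> **(IP)** Take a sequence of intervals whose largest steps tend to $0$, whose masses tend to $u$, and whose starting profiles tend to $z$. Hold the walk at $\pi_t$ for duration $\eta_t^2$. The resulting paths converge in law to $X$, started at $z$ and run for time $u$.

For the unclipped walk and free Brownian motion, this is Donsker's theorem for triangular arrays. Successive clipping is the two-sided Skorokhod map, which is Lipschitz in the uniform norm (Kruk et al., 2007), and (IP) follows.

**Lemma B.3 (Mixing).** *Suppose that $\eta_t\to0$ and $\sum\eta_t^2=\infty$. Start the blind walk at any time and any point. Conditionally on almost every sequence of sides, $\pi_t$ converges in law to the uniform distribution on $\mathcal X$.*

*Proof.* Given the sides, the four coordinates are independent clipped Gaussian walks. Almost surely, each has infinite total variance. For each coordinate, apply the one-dimensional form of (IP) to the last $u$ units of variance before time $t$. Then let $u\to\infty$. Reflected Brownian motion on an interval converges to the uniform law, uniformly in its starting point. ∎

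**Lemma B.4 (Exponential moments).** *For all $R,\delta>0$ there are $\bar\eta,C>0$ with the following property. Let $W$ be a finite interval of rounds with steps at most $\bar\eta$, and let $(r_t)_{t\in W}$ be monotone with values in $[-R,R]$. From every starting profile,*
$$\Big|\log\hat{\mathbb E}\exp\Big(\sum_Wr_t\eta_t^2g(\pi_t)\Big)-\sum_W\eta_t^2\Lambda(r_t)\Big|\le\delta\sum_W\eta_t^2+C.$$

*Proof.* Let $\psi_r>0$ be the top Neumann eigenfunction. The Feynman–Kac formula gives
$$\mathbb E_z\big[e^{r\int_0^ug(X_w)dw}\psi_r(X_u)\big]=e^{u\Lambda(r)}\psi_r(z).$$
The transition density of $X$ at time $1$ is bounded above and below by positive constants. Taking $u=1$ shows that $\max\psi_r/\min\psi_r\le e^{C_R}$ for some constant $C_R$ and all $|r|\le R$. Hence, for all $u$ and $z$,
$$\Big|\log\mathbb E_ze^{r\int_0^ug(X_w)dw}-u\Lambda(r)\Big|\le C_R.\tag{6}$$

Fix $S\ge\max(1,2C_R/\delta)$. There is $\bar\eta\le1$ such that the claimed bound holds with $C=0$ for constant weights and masses in $[S,2S]$. Otherwise we could take counterexamples whose largest steps tend to zero, and pass to a subsequence along which the mass, the weight and the starting point converge. Then (IP) would contradict (6).

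Cut a general $W$ into intervals of mass in $[S,2S]$ and a remainder of mass below $S$. In each interval, replace the weights by the first one. The weights have total variation at most $2R$, so this changes the exponent and the sum involving $\Lambda$ by at most $4RS\|g\|$ each. The remainder contributes at most $RS\|g\|$ to each. Now apply the constant-weight bound to the successive intervals, using the Markov property. ∎

**Moments of the average drift.** Regular variation implies that $\eta_t=t^{-a+o(1)}$ and that $\eta_{\lfloor ut\rfloor}/\eta_t\to u^{-a}$ locally uniformly (Bingham et al., 1987). Put $\lambda_t=t\eta_t^2$. For an integer $N\ge2$, define
$$\bar Y_t=\frac1t\sum_{s\le t}g(\pi_s),\qquad Y_t=\frac1t\sum_{t/N<s\le t}g(\pi_s),$$
so that $|\bar Y_t-Y_t|\le\|g\|/N$.

Fix $q\in\mathbb R$ and let $r_s=q(s/t)^{2a}$. The interval $(t/N,t]$ has mass $O(\lambda_t)$. Also $q\lambda_tY_t=\sum r_s\eta_s^2g(\pi_s)+o(\lambda_t)$, uniformly over paths. By Lemma B.4, along any sequence of times with $\lambda_t\to\infty$,
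$$\frac1{\lambda_t}\log\hat{\mathbb E}e^{q\lambda_tY_t}\longrightarrow\Psi_N(q):=\int_{1/N}^1u^{-2a}\Lambda(qu^{2a})\,du.\tag{7}$$
The convergence is uniform in the profile at the start of the interval. The function $\Psi_N$ is smooth and convex, with $\Psi_N'(0)=(1-1/N)\bar g$. When $a=1/2$ and $q>0$,
$$\Psi_N(q)=\int_{q/N}^q\frac{\Lambda(r)}r\,dr,\qquad\Psi_N'(q)=\frac{\Lambda(q)-\Lambda(q/N)}q.\tag{8}$$

**Part 1.** The hypotheses force $a=1/2$. Choose $c$ with $\limsup\lambda_t/\log\log t<c<c_\star$. As $q\downarrow\gamma$,
$$\Lambda(q)-\int_0^q\frac{\Lambda(r)}r\,dr\longrightarrow\frac1{c_\star}<\frac1c.$$
Fix $q>\gamma$ for which the left side is below $1/c$. Since $\Lambda(q)>0$, by (8) we can fix $N$ so large that
$$\Psi_N'(q)>\frac{2\|g\|}N,\qquad q\Psi_N'(q)-\Psi_N(q)<\frac1c,\qquad\Big(1-\frac1N\Big)\frac{g^\star}2>\frac{2\|g\|}N.\tag{9}$$
Let $t_n=N^n$ and $E_n=\{Y_{t_n}>2\|g\|/N\}\in\mathcal F_{t_n}$. We claim that $E_n$ occurs infinitely often almost surely.

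*Case A: $\lambda_{t_n}\to\infty$.* We use the Gärtner–Ellis lower bound (Dembo and Zeitouni, 1998, Theorem 2.3.6). When the limit (7) is finite and differentiable on $\mathbb R$, it states that every open set $O\ni\Psi_N'(q)$ satisfies
$$\liminf_n\lambda_{t_n}^{-1}\log\hat{\mathbb P}(Y_{t_n}\in O)\ge\Psi_N(q)-q\Psi_N'(q).$$
This applies to every sequence of starting profiles, and hence uniformly over them. By (9), for large $n$,
$$\hat{\mathbb P}(E_n\mid\mathcal F_{t_{n-1}})\ge e^{-\lambda_{t_n}/c}\ge\frac1{n\log N}.$$
The conditional Borel–Cantelli lemma proves the claim.

*Case B: $\lambda_{t_n}$ is bounded along a subsequence.* Along it, the intervals $(t_{n-1},t_n]$ have bounded mass. Choose a ball of radius $3\rho$ in the interior of $\mathcal X$ on which $g>g^\star/2$.

Fix $m$ and condition on $\mathcal F_m$. By Lemma B.3, the probability that $\pi_{t_{n-1}+1}$ lies within $\rho$ of the center tends to a constant $p_1>0$. By Donsker's theorem, for large $n$ in the subsequence, the unclipped walk then stays within $\rho$ of its starting point throughout the interval with probability at least some $p_2>0$. In that case no clipping occurs, and $E_n$ holds by (9).

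Thus $\hat{\mathbb P}(E_n\text{ i.o.}\mid\mathcal F_m)\ge p_1p_2$ for every $m$. Lévy's zero–one law proves the claim.

On $E_n$ we have $\bar Y_{t_n}\ge\|g\|/N$. By (2), the blind price is almost surely unbounded, so $\hat{\mathbb P}(\mathcal C)=0$. Theorem 3.2 gives $\mathbb P(\mathcal H)=1$.

**Part 2.** Here $a\le1/2$ and $\lambda_t\to\infty$. Apply Chernoff's bound to (7), with $N$ large and $|q|$ small. For every $\delta>0$, this gives $c_\delta>0$ such that, for large $t$,
$$\hat{\mathbb P}(|\bar Y_t-\bar g|>\delta)\le e^{-c_\delta\lambda_t}.\tag{10}$$
If $a<1/2$, these bounds are summable. Then $\bar Y_t\to\bar g<0$, so by (2) the blind price collapses and $M_t/t\to\bar\mu$, almost surely.

Now let $a=1/2$, and choose $c$ with $c_\star<c<\liminf\lambda_t/\log\log t$. By (8), $\Psi_N(\gamma)\to-1/c_\star$ as $N\to\infty$. Fix $N$ with $\Psi_N(\gamma)+2\gamma\|g\|/N<-1/c$. Chernoff's bound at $q=\gamma$ gives, for some $\delta>0$ and all large $t$,
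$$\hat{\mathbb P}\big(Y_t\ge-2\|g\|/N\big)\le e^{-\lambda_t/c}\le(\log t)^{-1-\delta}.$$

For each rational $\theta>1$, these bounds are summable along $t=\lfloor\theta^n\rfloor$. Along each such sequence, $\bar Y_t\le-\|g\|/N$ eventually. For $t'\le t$ we have $|\bar Y_t-\bar Y_{t'}|\le2\|g\|(t-t')/t$. Letting $\theta\downarrow1$ gives $\limsup\bar Y_t\le-\|g\|/N$ almost surely, so $\hat{\mathbb P}(\mathcal C)=1$. By (10), $\bar Y_t\to\bar g$ almost surely along a subsequence, and therefore $\liminf M_t/t\le\bar\mu$.

In both cases, Lemma 3.1 yields the stated conclusions under $\mathbb P$.

**Part 3.** Choose a ball of radius $3\rho$ in the interior of $\mathcal X$ on which $\mu<\bar\mu$. By Kolmogorov's inequality, for large $n$ the unclipped walk started at time $n$ never moves more than $\rho$, with probability at least $1/2$. With positive probability, $\pi_n$ lies within $\rho$ of the center, because the two preceding rounds can update both sides and the noise has full support.

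So with positive $\hat{\mathbb P}$-probability the profile stays in the ball from time $n$ on. By (2), the price then collapses and $\limsup M_t/t\le\bar\mu$. Lemma 3.1 completes the proof. ∎

### B.4 Proof of Proposition 4.3

Since $\Lambda'(0)-\mu^\varepsilon=\bar\mu<0$, there are $r,\delta>0$ with $\Lambda(r)-r\mu^\varepsilon=-3\delta$. Take $\bar\eta$ and $C$ from Lemma B.4 with $R=r$. For $\eta\le\bar\eta$,
$$\hat{\mathbb E}\exp\Big(r\eta^2\sum_{s\le t}\mu(\pi_s)\Big)\le e^{C-2\delta\eta^2t}.$$
Markov's inequality, Borel–Cantelli and (2) give $\limsup M_t/t\le-\delta/r$ almost surely under $\hat{\mathbb P}$. Since $\mu^\varepsilon<0$, the blind price also collapses. Now apply Lemma 3.1. ∎

### B.5 Proof of Theorem 5.1

If $\sum\eta_t^2<\infty$, Theorem 4.1(3) gives $\liminf\mathbb P(M_t<0)>0$. So assume that $\sum\eta_t^2=\infty$. Fix $0<b_0<|\bar\mu|$, $b_1>|\mu_{\min}|$ and $0<\delta<|\bar\mu|-b_0$. Define
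$$D_s=\ell_s(\pi_s)+\delta,\qquad S_t=\sum_{s\le t}D_s=M_{t+1}+\delta t.$$

**Step 1: conditioning on the sides.** Let $\hat{\mathbb P}_\omega$ be the blind law given the sequence of sides, and put $e_s=\hat{\mathbb E}_\omega D_s$. By Lemma B.3 and the strong law for the sides, $t^{-1}\sum_{s\le t}e_s\to\bar\mu+\delta<-b_0$ for almost every $\omega$.

Whatever the noise, $S_t$ is at least the number of sells times $\log(1-V_\beta K_\beta)$. This lower bound equals $t\mu_{\min}+o(t)$. Hence there is a constant $H>0$ such that, for a set of $\omega$ of probability at least $1/2$,
$$\sum_{s\le t}e_s\le H-b_0t\quad\text{and}\quad S_t\ge-H-b_1t\qquad\text{for all }t\text{ and all noise values}.\tag{11}$$

**Step 2: persistence in the blind market.** Fix such an $\omega$, and define
$$\tau=\inf\{t\ge1:S_t>H\},\qquad p_t=\hat{\mathbb P}_\omega(\tau>t),\qquad U_t=\hat{\mathbb E}_\omega[\tau\wedge t]=\sum_{s=0}^{t-1}p_s.$$

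Reverse the sign of the noise in every $\beta$-round. Clipping is monotone, so each $D_s$ is a nondecreasing function of the resulting independent noise coordinates, and $\mathbf 1\{\tau\ge s\}$ is a nonincreasing one. Harris's inequality states that two such bounded functions of independent variables have nonpositive covariance. Therefore
$$\hat{\mathbb E}_\omega S_{\tau\wedge t}=\sum_{s\le t}\hat{\mathbb E}_\omega[D_s\mathbf 1\{\tau\ge s\}]\le\sum_{s\le t}e_sp_{s-1}=\hat{\mathbb E}_\omega\sum_{s\le\tau\wedge t}e_s\le H-b_0U_t.$$

By (11) and the definition of $\tau$, the left side is at least $H(1-p_t)-(H+b_1t)p_t$. It follows that
$$U_{t+1}-U_t=p_t\ge\frac{b_0U_t}{2H+b_1t}.$$
Since $U_1=1$, iteration gives $U_t\ge c_1t^{b_0/b_1}$, and then $p_t\ge c_2t^{b_0/b_1-1}$. The positive constants $c_1,c_2$ do not depend on $\omega$.

**Step 3: restoring the gradients.** Let $E_t=\{\tau>t\}\cap\{\max_{s\le t}F_s\le2P_1\}\in\mathcal F_{t+1}$. The two events are independent under $\hat{\mathbb P}$. The second has probability at least $1/2$, because $F$ is a nonnegative martingale. So
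$$\hat{\mathbb P}(E_t)\ge\tfrac14c_2t^{b_0/b_1-1}.$$

On $E_t$ we have $P_s\le2P_1e^{H-\delta(s-1)}$ for $s\le t$. By (1), $\sum_{s\le t}|h_s|^2\le C$ on $E_t$, with $C$ independent of $t$. For $q>1$, formula (3) gives, on $E_t$,
$$Z_{t+1}^{-q}\le e^{q^2C/(2\sigma^2)}\exp\Big(-\frac q{\sigma^2}\sum_{s\le t}\langle h_s,\zeta_s-h_s\rangle-\frac{q^2}{2\sigma^2}\sum_{s\le t}|h_s|^2\Big).$$
The last factor has mean one under $\mathbb P$. By Hölder's inequality,
$$\hat{\mathbb P}(E_t)=\mathbb E[Z_{t+1}^{-1}\mathbf 1_{E_t}]\le e^{qC/(2\sigma^2)}\,\mathbb P(E_t)^{1-1/q}.$$

For $t>H/\delta$, the event $E_t$ implies $M_{t+1}<0$. Hence, for some $c_3>0$,
$$\mathbb P(M_{t+1}<0)\ge c_3\,t^{-(1-b_0/b_1)\,q/(q-1)}.$$
Letting $b_0\uparrow|\bar\mu|$, $b_1\downarrow|\mu_{\min}|$ and $q\to\infty$ proves the bound. Since $\vartheta<1$, the series $\sum_t\mathbb P(M_t<0)$ diverges. ∎

### B.6 Proof of Proposition 5.2

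Since $g(\pi_1)<0$, there is $q\in(0,1]$ with $\mathbb E[e^{q\ell_t(\pi_1)}\varepsilon_{t+1}^q]<1$. By continuity, there are $\rho>0$ and $\theta<1$ such that every $\pi\in\mathcal X$ within distance $\rho$ of $\pi_1$ satisfies
$$\mathbb E[e^{q\ell_t(\pi)}\varepsilon_{t+1}^q]\le\theta\qquad\text{and}\qquad\mu(\pi)\le\mu(\pi_1)/2.$$

Let $\tau$ be the first time that $|\pi_t-\pi_1|>\rho$. By induction, $\mathbb E[P_t^q\mathbf 1\{t<\tau\}]\le\theta^{t-1}P_1^q$. On $\{\tau<\infty\}$, subadditivity of $u\mapsto u^q$ gives $\rho^q\le\sum_{t<\tau}|\pi_{t+1}-\pi_t|^q$. By the conditional Jensen inequality,
$$\rho^q\,\mathbb P(\tau<\infty)\le\sum_t\eta^q\,\mathbb E[P_t^q\mathbf 1\{t<\tau\}]\le\frac{(\eta P_1)^q}{1-\theta}.$$
Equation (2) holds for every nonanticipating rule. On $\{\tau=\infty\}$, it gives $\limsup M_t/t\le\mu(\pi_1)/2<0$. ∎
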